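# A short proof of the equivalence between example and rado losses

Claude

*Autonomous unpublished manuscript*

## Cross-Reference to Related Work

This note concerns the specification *Learning with transformed data* [1], whose mathematics also appears in papers by Nock [2] and by Nock, Patrini and Friedman [3]. Where the text of [1] has lost symbols or refers to a figure, I follow [2] and [3].

## Technical Field

The subject is learning from Rademacher observations (rados), which are sums of label-signed examples over subsets of a sample.

## Background Art

The specification does not name a main theorem. I take it to be Theorem 2 of [1], the necessary and sufficient condition for a loss on examples to be equivalent to a loss on rados. The other candidate is the convergence of boosting from rados, so I prove that as well.

No proofs are printed in [1]. The only proofs I know are in the appendices of [2] and [3]. I checked the statements against those papers but could not consult their appendices, so the following comparison is from memory.

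Nock's proof of the equivalence theorem has two cases. For smooth generators, it solves both games with convex conjugates and a Lagrange multiplier, and differentiates the resulting values. For other generators, it shows that optimal weights are subgradients, and then reasons about the subdifferential of the difference of the values. The regularized boosting bounds have separate proofs for ridge, for lasso and $L_\infty$, and for SLOPE.

The tools used below are classical.

- Step 1 in the proof of Theorem 2 is the envelope inequality [4]. Its conclusion also appears in Nock's argument.
- Step 2 is an easy case of the fact that subgradients determine a convex function up to a constant [5]. Telescoping over equal steps is a folklore proof, familiar from revenue equivalence in auction theory (see [6] for that setting).
- Lemma 5 is the usual boosting estimate, from [7] for exponential weights and from [3] for RadoBoost.
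- Comparing that estimate with the total step length comes from margin analysis [8, 9].

## Disclosure of Results

There is given a proof of the equivalence theorem that has a single case and solves neither game. As in [1], the generators are convex and lower semicontinuous, and both games attain their minima. The general criterion takes one inequality and one telescoping sum, and cites nothing. The proof also shows that either of the two conditions in [1] suffices alone. The clause on differentiable generators uses one further textbook fact.

There is also given one argument for boosting without a penalty and with lasso, $L_\infty$ or SLOPE penalties, and a short variant for ridge. These results need the weak learning assumption and the bounds on the penalty stated below. The lasso, $L_\infty$ and SLOPE exponents improve on those of [1].

The privacy, hardness and subsampling results of [1] are not treated.

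## Best Mode for Carrying Out the Proofs

### Games and proportionate generators

Let $\varphi_e,\varphi_r:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Fix $m\ge1$ and $\mu_e,\mu_r>0$. For a vector $q$ indexed by the subsets of $[m]$, put $(Gq)_i=\sum_{I\ni i}q_I$. This $G$ is the matrix $G_m$ of [1]. Writing $z_I=\sum_{i\in I}z_i$, we have $\sum_I q_Iz_I=(Gq)^\top z$, so the two games are

$$
L_e(p,z)=p^\top z+\mu_e\sum_{i}\varphi_e(p_i),\qquad
L_r(q,z)=(Gq)^\top z+\mu_r\sum_{I}\varphi_r(q_I).
$$

The first is minimized over $p\in\mathbb R^m$, and the second over $H=\{q:\sum_Iq_I=1\}$. As the definitions in [1] require, both minima are finite and attained for every $z\in\mathbb R^m$. Call them $L_e^*(z)$ and $L_r^*(z)$, and let $p^*(z)$ and $q^*(z)$ be any choices of minimizers.

The two value functions are concave. Accordingly, $v\in\partial f(z)$ means

$$
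f(z')\le f(z)+v^\top(z'-z)\quad\text{for all }z'.
$$

**Definition 1.** The generators are *proportionate* if for every $m$ there are $\mu_e,\mu_r$ for which $L_e^*-L_r^*$ is constant.

**Theorem 2.** *For fixed $m,\mu_e,\mu_r$ in the setting above, the following are equivalent.*

1. *$L_e^*-L_r^*$ is constant.*
2. *$p^*(z)\in\partial L_r^*(z)$ for all $z$.*
3. *$Gq^*(z)\in\partial L_e^*(z)$ for all $z$.*
4. *$Gq^*(z)$ minimizes $L_e(\cdot,z)$ for all $z$.*

**Proof.** *Step 1.* Weights that are optimal at $z$ remain feasible at $z'$, so

$$
L_e^*(z')\le L_e(p^*(z),z')=L_e^*(z)+p^*(z)^\top(z'-z).
$$

The same holds in the rado game. Thus, for any minimizers,

$$
p^*(z)\in\partial L_e^*(z),\qquad Gq^*(z)\in\partial L_r^*(z).\tag{A}
$$

Adding a constant to a function does not change $\partial$, so 1 implies 2 and 3. Also, 4 implies 3 by (A).

*Step 2: each of 2 and 3 implies 1.* Take $s=p^*$ under 2, and $s=Gq^*$ under 3. By (A), $s(z)$ lies in both $\partial L_e^*(z)$ and $\partial L_r^*(z)$ for all $z$. Let $h=L_e^*-L_r^*$. Adding the inequality for $L_e^*$ at $x$ to the one for $L_r^*$ at $y$ gives

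$$
h(y)-h(x)\le (s(x)-s(y))^\top(y-x).
$$

Cut the segment from $z$ to $z'$ into $N$ equal pieces and sum this inequality over them. Every piece has $y-x=(z'-z)/N$, so both sides telescope:

$$
h(z')-h(z)\le \frac1N\,(s(z)-s(z'))^\top(z'-z).
$$

Letting $N\to\infty$ gives $h(z')\le h(z)$ for all $z,z'$. Hence $h$ is constant.

*Step 3: 3 implies 4.* Let $v=Gq^*(z)$ and $E(p)=\mu_e\sum_i\varphi_e(p_i)$. If $p\mapsto c-p^\top z'$ is an affine minorant of $E$, then $c\le L_e^*(z')$. By 3,

$$
c-v^\top z'\le L_e^*(z')-v^\top z'\le L_e^*(z)-v^\top z .
$$

A proper lower semicontinuous convex function is the supremum of its affine minorants [10, Theorem 12.1]. Therefore $E(v)+v^\top z\le L_e^*(z)$, which is 4. ∎

**Corollary 3 (Theorem 2 of [1]).** *The generators are proportionate if and only if, for every $m$ and suitable $\mu_e,\mu_r$,*

$$
p^*(z)\in\partial L_r^*(z)\quad\text{and}\quad Gq^*(z)\in\partial L_e^*(z)\qquad\text{for all }z .
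$$

*If both generators are real-valued and differentiable, or if $p^*(z)$ is always unique, this condition can be replaced by $p^*(z)=Gq^*(z)$ for all $z$.*

**Proof.** The first assertion follows from the equivalence of 1, 2 and 3. The equation $p^*=Gq^*$ implies 4, and 4 implies the equation when $p^*(z)$ is unique. The notation of [1] takes this uniqueness for granted. For real-valued differentiable proportionate generators, Lemma 4 shows that it is automatic. ∎

Remarks:

- Steps 1 and 2 use no property of the generators beyond the existence of the minima.
- For a differentiable real-valued $\varphi_e$, Step 3 needs no citation: take the tangent plane of $E$ at $v$.

### The case of the logistic loss

Take $\mu_e=\mu_r=1$, $\varphi_r(t)=t\log t-t$ and $\varphi_e(t)=\varphi_r(t)+\varphi_r(1-t)$. Then $p_i^*=1/(1+e^{z_i})$ and $q_I^*\propto e^{-z_I}$. So $q^*$ is the law of a random set that contains each $i$ independently with probability $p_i^*$, and $Gq^*=p^*$.

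Here the equivalence reduces to the expansion $\prod_i(1+e^{-z_i})=\sum_Ie^{-z_I}$. With $z_i=y_i\theta^\top x_i$, taking logarithms gives the known identity (8) of [1].

### Uniqueness for differentiable generators

The next lemma is a supplement. It is needed only to read $p^*=Gq^*$ as a statement about arbitrary minimizers, without presupposing uniqueness.

**Lemma 4.** *If $\varphi_e,\varphi_r$ are real-valued, differentiable and proportionate, then $\varphi_e$ is strictly convex. Hence $p^*(z)$ is unique.*

**Proof.** Work with $m=2$ and the corresponding $\mu_e,\mu_r$. The functions $g=\mu_e\varphi_e'$ and $\psi=\mu_r\varphi_r'$ are continuous and nondecreasing. A vector $p$ is optimal at $z$ exactly when $g(p_i)=-z_i$ for both $i$, so $g$ is onto. A vector $q\in H$ is optimal at $z$ exactly when $\psi(q_I)+z_I$ does not depend on $I$.

Write $q=(a,b,c,d)$ for the subsets $\emptyset,\{1\},\{2\},\{1,2\}$. For each $p$, the line $\{q\in H:Gq=p\}$ has direction $(1,-1,-1,1)$. By the intermediate value theorem, it contains a point $q(p)$ with $\psi(a)+\psi(d)=\psi(b)+\psi(c)$. This point is optimal at some $z$, and condition 4 forces $z=-(g(p_1),g(p_2))$.

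Suppose some level set of $g$ is an interval $[u,v]$ with $u<v$. For each $y\in\mathbb R$, choose $s$ with $g(s)=y$ and let $q^y=q(v,s)$. Its coordinates satisfy

$$
b+d=v,\qquad a+c=1-v,\qquad \psi(d)-\psi(b)=\psi(c)-\psi(a)=y,
$$

so each coordinate determines $y$. The maximal nondegenerate intervals on which $\psi$ is constant have only countably many endpoints. Fix $y$ so that no coordinate of $q^y$ is one of them.

The points $q'=q(u,s)$ and $q^y$ are optimal at the same $z$. The objective is therefore constant on the segment between them, and each convex term $\varphi_r(q_I)$ is affine there. By the choice of $y$, the point $q^y+\varepsilon(q^y-q')$ has the same $\psi$-values as $q^y$ for small $\varepsilon>0$, so it is optimal too. Its image under $G$ has first coordinate larger than $v$, contradicting condition 4. Thus $g$ is injective. ∎

### Boosting from rados, with or without a penalty

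Let $\pi_1,\dots,\pi_n\in\mathbb R^d$ be rados, normalized as $\frac12\sum_i(\sigma_i+y_i)x_i$. Put $\pi_{*k}=\max_j|\pi_{jk}|$, assumed positive, and $\pi_{\min}=\min_k\pi_{*k}$. For a penalty $\Omega$ and $\omega\ge0$, the loss (88) of [1] is

$$
\ell(\theta)=e^{\omega\Omega(\theta)}\cdot\frac1n\sum_j e^{-\theta^\top\pi_j}.
$$

The algorithms start from $\theta_0=0$ and uniform weights $w_0$. In round $t\le T$, a weak learner picks a feature $k=\iota(t)$, whose edge is

$$
r_t=\sum_jw_{t-1,j}\,\pi_{jk}/\pi_{*k}.
$$

For ridge only, $r_t$ is then clipped to an interval $[-\gamma,\gamma]$. Coordinate $k$ of $\theta$ is increased by $\alpha_t=\operatorname{artanh}(r_t)/\pi_{*k}$, which presupposes $|r_t|<1$. The weights are updated by one of the rules

$$
\text{(L)}\quad w_{tj}=w_{t-1,j}\,\frac{1-r_t\pi_{jk}/\pi_{*k}}{1-r_t^2},
\qquad\qquad
\text{(E)}\quad w_{tj}\propto w_{t-1,j}\,e^{-\alpha_t\pi_{jk}} .
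$$

RadoBoost uses (L) and never clips. The regularized algorithm uses (E), with normalized weights. In [2] its exponent also contains the increment of the penalty, but this does not depend on $j$ and cancels on normalization.

The *weak learning assumption* is that $|r_t|\ge\gamma_{WL}>0$ in every round. Write $u_t=\operatorname{artanh}|r_t|$.

**Lemma 5.** *For either algorithm,*

$$
\log\ell(\theta_T)\le\omega\Omega(\theta_T)-\sum_t\log\cosh u_t .
$$

**Proof.** Fix $t$. Put $\rho=|r_t|$ and $x_j=\operatorname{sign}(r_t)\,\pi_{jk}/\pi_{*k}\in[-1,1]$. Then $\alpha_t\pi_{jk}=u_tx_j$. Also $\sum_jw_{t-1,j}x_j\ge\rho$, with equality when there is no clipping. In particular, (L) keeps the weights a probability vector. By convexity,

$$
e^{-u_tx_j}\le\cosh u_t-x_j\sinh u_t=\frac1{\cosh u_t}\cdot\frac{1-\rho x_j}{1-\rho^2}.
$$

It follows that $w_{t-1,j}\,e^{-\alpha_t\pi_{jk}}\le w_{tj}/\cosh u_t$. For (L) this is immediate. For (E), averaging the display against $w_{t-1}$ bounds the normalizer by $1/\cosh u_t$. Chain these inequalities over $t$, then sum over $j$. ∎

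**Theorem 6.** *Suppose the weak learning assumption holds, and that $c_1,\dots,c_d\in[0,\frac12]$ satisfy*

$$
\omega\Omega(\theta_T)\le\gamma_{WL}\sum_kc_k\,\pi_{*k}\,|\theta_{Tk}|.
$$

*Then $\ell(\theta_T)\le\exp(-\gamma_{WL}^2\tilde T/2)$, where $\tilde T=\sum_t(1-2c_{\iota(t)})$.*

**Proof.** By the triangle inequality, $\pi_{*k}|\theta_{Tk}|\le\sum_{t:\iota(t)=k}u_t$. Since $\tanh$ is concave on $[0,\infty)$,

$$
\log\cosh u_t=\int_0^{u_t}\tanh x\,dx\ \ge\ \tfrac12u_t\tanh u_t\ \ge\ \tfrac12\gamma_{WL}u_t .
$$

Lemma 5 now gives $\log\ell(\theta_T)\le-\frac12\gamma_{WL}\sum_t(1-2c_{\iota(t)})u_t$. Finally, $u_t\ge|r_t|\ge\gamma_{WL}$. ∎

Four bounds of [1] follow by choosing the $c_k$.

- **No penalty.** Taking $c_k=0$ gives $\tilde T=T$, which is (35) of [1]. Bound (36) is the same statement for $\log2+\frac1m\log\ell$.

- **Lasso.** Let $\omega=a\gamma_{WL}\pi_{\min}$ with $0<a<\frac12$. Taking $c_k=a$ gives $\tilde T=(1-2a)T$. Theorem 18 of [1] requires $a<3/11$ and has $a\gamma_{WL}T$, which in that range is smaller.

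- **$L_\infty$.** With the same $\omega$, choose any coordinate attaining $\|\theta_T\|_\infty$, and let $T_*$ be the number of its updates. Take $c_k=a$ for that coordinate and $c_k=0$ for the others. Then $\tilde T=T-T_*+(1-2a)T_*$. For $a<3/11$, this is at least the value $T-T_*+a\gamma_{WL}T_*$ in Theorem 18 of [1].

- **SLOPE.** Let $\omega=1$, and number the features so that $|\theta_{Tk}|$ is nonincreasing. Then $\Omega(\theta_T)=\sum_k\xi_k|\theta_{Tk}|$ with $\xi_k=\Phi^{-1}(1-kq_0/(2d))$, where $\Phi$ is the standard normal distribution function and $q_0\in(0,1)$ is the q-value. The hypothesis of Theorem 20 of [1], in the form given in [2], is
  $$
  q_0\ge\frac{2d}{k}\Big(1-\Phi\big(\tfrac3{11}\gamma_{WL}\pi_{*k}\big)\Big)\quad\text{for all }k.
  $$
  This says exactly that $\xi_k\le\frac3{11}\gamma_{WL}\pi_{*k}$. Taking $c_k=3/11$ gives $\tilde T=5T/11$. The constant $a$ of that theorem lies in $(0,3\gamma_{WL}/11]$. Our bound therefore implies (104) of [1], whether its exponent is read as $-a^2T/2$ or as $-a\gamma_{WL}^2T/2$.

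### The case of ridge

**Theorem 7.** *Let $\Omega(\theta)=\theta^\top\Gamma\theta$, where $\Gamma\succ0$ has largest eigenvalue $\lambda_\Gamma$. Let $0<a<1/5$ and $\omega<2a\pi_{\min}^2/(T\lambda_\Gamma)$. There is a clipping level $\gamma\in(0,1)$, depending only on $a$, such that the weak learning assumption with $\gamma_{WL}<\gamma$ implies*

$$
\ell(\theta_T)\le\exp(-a\gamma_{WL}^2T/2).
$$

*One may take $\gamma=0.98$ for $a=1/7$, and $\gamma=0.999$ for $a=1/10$.*

**Proof.** We have $\|\theta_T\|_2\le\sum_tu_t/\pi_{\min}$, so Cauchy–Schwarz gives $\omega\Omega(\theta_T)\le2a\sum_tu_t^2$. By Lemma 5, it suffices that

$$
F(u)=\log\cosh u-2au^2-\tfrac a2\tanh^2u
$$

be nonnegative on $[0,U]$, where $U=\operatorname{artanh}\gamma$. Put $r=\tanh u$. The power series of $\operatorname{artanh}$ gives

$$
\frac{F'(u)}{r}=1-5a-\frac a3r^2-4a\sum_{i\ge2}\frac{r^{2i}}{2i+1}.
$$

The right side decreases from $1-5a>0$. So $F$ first rises from $F(0)=0$ and then falls. Any $\gamma$ with $F(U)\ge0$ will therefore do, and every small $\gamma$ has this property.

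For $\gamma=0.98$, we have $U<2.3$ and $\log\cosh U>1.61>\frac27(2.3)^2+\frac1{14}$. For $\gamma=0.999$, we have $U<3.81$ and $\log\cosh U>3.10>\frac15(3.81)^2+\frac1{20}$. ∎

## Claims

1. For convex lower semicontinuous generators whose games attain finite minima at every $z$, Theorem 2 of [1] holds, and either of its two conditions suffices alone (Theorem 2 and Corollary 3).

2. In the setting of claim 1, if the generators are real-valued and differentiable, its last clause holds for every choice of minimizers (Corollary 3 and Lemma 4).

3. Under the weak learning assumption and the stated conditions on the penalties, the boosting bounds (35), (36), (98), (100) and (104) of [1] hold, the last two with the improved exponents above (Theorems 6 and 7).
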